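# OPTIMAL DESIGNS WITH FEW BLOCKS FOR RANDOM POLYNOMIAL TRENDS

Claude

*Autonomous unpublished manuscript*

When trends vary between blocks, universally optimal designs for $v$ treatments are usually built from semibalanced arrays, which need at least $v(v-1)/2$ blocks. We show that, for large $v$ and large blocks, nearly linearly many blocks can suffice. For polynomial trends of any fixed degree and complete blocks, a single design attains the universal optimality bound among complete block designs for all covariance matrices of the trend coefficients, whenever the number of blocks is at least $v(\log v)^C$ and meets the necessary divisibility conditions. Fewer than $v$ blocks never suffice. For blocks of size $k<v$, the same result holds among binary designs with threshold $v((v/K)\log v)^C$, provided $K=\min(k,v-k)\ge v^{1-c}$. For linear trends, this threshold also yields maximin universally optimal designs in the sense of Majumdar and Stufken, provided every replication number in the optimal order is shared by at least $K\ge v^{1-c}$ treatments. The constants depend only on the degree.

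**1. Introduction.** The units of a block are often used one after another or laid out in a row, and the response may drift along the block. Cox [4] showed that a systematic arrangement of the treatments can protect against such a drift. If all blocks share one trend, it suffices to balance the positions of each treatment separately; see Bradley and Yeh [1] and Chai and Majumdar [2]. If the trend changes from block to block, the positions of every *pair* of treatments matter.

The second situation was studied for fixed trends by Jacroux, Majumdar and Shah [7, 8] and Majumdar and Martin [12], and for random linear trends by Majumdar and Stufken [13]. The standard construction finds the best order for one block and then relabels it according to the columns of a semibalanced array (Rao [15], Cheng [3]). The relabeling is expensive. A semibalanced array has a multiple of $v(v-1)/2$ columns. Finite fields provide arrays of quadratic size when $v$ is a prime power [6]. For arbitrary $v$ and large blocks, the best general guarantee that we know in the literature is an unspecified power of $v$, due to Kuperberg, Lovett and Peled [11, Theorem 1.6].

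We ask how many blocks exact optimality really requires. For complete blocks, and for incomplete blocks containing a fixed proportion of the treatments, the only obstacles turn out to be divisibility and, up to logarithmic factors, a linear rank bound. This holds for trends of every fixed degree, with a design that does not depend on the variance parameters. For example, with linear trends, complete blocks and large $v$, every multiple of 6 beyond $v(\log v)^C$ is a possible number of blocks. The method also covers the nonbinary orders of [13], under the restriction stated in the abstract.

The difficulty is that about $v^2$ equations must hold exactly, although there are only about $v$ blocks. We start from a random design assembled from adjustable parts, and then remove its error. Reserving such parts in advance is the idea of the absorbing method [16, 9]. We also use the four-point trades of integral design theory [5] and iterated differences in the manner of Prouhet [14]. The main new step is a recursive construction, with nearly linearly many blocks, that can cancel a whole matrix of errors of small spectral norm.

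Section 2 reduces optimality to a balance property. Section 3 states the existence theorems, Section 4 discusses robustness, and Section 5 contains the proofs. Throughout, $v\ge3$ and logarithms are to base 2.

**2. Setup and basic results.** There are $b$ blocks of $k$ ordered units, and a design $d$ assigns treatment $d(p,j)$ to unit $p$ of block $j$. Fix a degree $r$ with $1\le r<k$. Let $\Phi=(\phi_0,\dots,\phi_r)$ be the matrix of orthonormal polynomials on $\{1,\dots,k\}$, with $\phi_0=k^{-1/2}$. The model is

$$y_{pj}=\tau_{d(p,j)}+\sum_{l=0}^r(\theta_l+\theta_{lj})\phi_l(p)+\varepsilon_{pj}.$$

The $\tau_i$ and $\theta_l$ are fixed. The errors are uncorrelated with variance $\sigma^2$. The vectors $(\theta_{0j},\dots,\theta_{rj})'$ have mean zero and an arbitrary common covariance matrix $\sigma^2G$, and they are uncorrelated with each other and with the errors.

Let $X_j$ be the unit–treatment incidence matrix of block $j$. Put $U_j=X_j'\Phi$, $U=\sum_jU_j$ and $L=G(I+G)^{-1}$. Since $(I+\Phi G\Phi')^{-1}=I-\Phi L\Phi'$, the information matrix for the treatments satisfies

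$$\sigma^2C_d=\sum_jX_j'X_j-\sum_jU_jLU_j'-\frac1bU(I-L)U'.\tag{2.1}$$

Fixed block-specific trends correspond to the limit $L=I$. For $r=1$ and $L=\operatorname{diag}(k\lambda_0,\lambda_1)$, (2.1) is the minimal information matrix of [13, Theorem 2.2]. Universal optimality for that matrix is called *maximin universal optimality*.

An *order* $\pi$ assigns one of $v$ symbols to each of the $k$ units. Define $U_\pi$ as for a block, and set

$$t_L(\pi)=k-\operatorname{tr}(U_\pi LU_\pi')-\frac kv(1-L_{00}),\qquad P=I-\frac1v\mathbf1\mathbf1'.$$

If block $j$ has order $\pi_j$, then (2.1) and $\mathbf1'U=(b\sqrt k,0,\dots,0)$ give

$$\sigma^2\operatorname{tr}C_d=\sum_jt_L(\pi_j)-\frac1b\operatorname{tr}\{PU(I-L)U'P\}.\tag{2.2}$$

A design is *generated by* $\pi$ if there are permutations $\sigma_1,\dots,\sigma_b$ such that, in block $j$, treatment $i$ occupies the positions of symbol $\sigma_j(i)$. Such a design *attains the bound* if

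$$\sigma^2C_d=\frac{b\,t_L(\pi)}{v-1}\,P.\tag{2.3}$$

Suppose that $\pi$ maximizes $t_L$ in some class of orders. By (2.2), the matrix (2.3) then has maximal trace among designs with blocks from that class. It is also completely symmetric (c.s.), so the design is universally optimal among them (Kiefer [10]).

DEFINITION 2.1. Let $\mathcal V$ be a linear space of functions on the symbols that contains the constants. Permutations $\sigma_1,\dots,\sigma_b$ are *$\mathcal V$-balanced* if $FF'$ is c.s. for every $f\in\mathcal V$, where $F$ is the $v\times b$ matrix $(f(\sigma_j(i)))$. A design generated by $\pi$ is *balanced* if this holds for the space $\mathcal V_\pi$ spanned by $\mathbf1$ and the columns of $U_\pi$.

A semibalanced array with $v$ rows gives balance for all functions. The space $\mathcal V_\pi$ has dimension at most $r+2$.

LEMMA 2.2. *Let $d$ be generated by $\pi$.*

(i) *It attains the bound for every $G$ if and only if it is balanced.*

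(ii) *If it attains the bound for one $G$ with $PU_\pi L\ne0$, then $b\ge1+(v-1)/\operatorname{rank}L$. In particular, a balanced design has $b\ge v$ unless $PU_\pi=0$.*

PROOF. Since $I-L$ is positive definite, (2.2) shows that (2.3) forces $PU=0$. When $PU=0$, the design is equireplicate, and

$$\sigma^2C_d=\sigma^2PC_dP=\frac{bk}vP-\sum_j(PU_j)L(PU_j)'.$$

The possible matrices $L$ span all symmetric matrices. By polarization, balance says precisely that $PU=0$ and that the last sum is c.s. for all symmetric $L$. This proves (i). In (ii), that sum has rank $v-1$. Its rank is at most $(b-1)\operatorname{rank}L$ because $\sum_jPU_j=0$. For a balanced design, take $L$ of rank one. □

By continuity, a balanced design also attains the bound when some or all of the block-specific effects are fixed.

**3. Optimal designs.** We begin with a general existence theorem for balanced permutations.

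DEFINITION 3.1. A *score system* for $\mathcal V$ is a map $f=(f_1,\dots,f_D)$ from the symbols to $\mathbb Z^D$ with two properties:

- the functions $1,f_1,\dots,f_{D_0}$ span $\mathcal V$;
- the functions $1,f_1,\dots,f_D$ span the space generated by products of two members of $\mathcal V$.

The first $D_0$ scores are *primary*. The system is *$Q$-spread* if there are powers of two $M_l$, with $\max|f_l|\le M_l\le2^Q$, for which the following holds. After any set of at most $v/Q$ symbols is deleted, each vector $te_l$ with $t\in\{1,2,4,\dots,M_l\}$ is a sum of at most $Q$ differences $f(p)-f(p^*)$ of remaining symbols.

Write

$$\mu_l=\frac1v\sum_pf_l(p),\qquad \mu_{ll^*}=\frac1{v(v-1)}\sum_{p\ne p^*}f_l(p)f_{l^*}(p^*).$$

We call $b$ *admissible* if

$$b\mu_l\in\mathbb Z\ \ (l\le D),\qquad b\mu_{ll}\in\mathbb Z\ \ (l\le D_0),\qquad 2b\mu_{ll^*}\in\mathbb Z\ \ (l<l^*\le D_0).\tag{3.1}$$

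The admissible numbers are the multiples of one integer $b_0$. It divides $v(v-1)$, and it divides $v(v-1)/2$ when $v$ is odd.

THEOREM 3.2. *For each $D$ there is a constant $C$ with the following property. Suppose that $\mathcal V$ has a $Q$-spread system of $D$ scores, where $\log v\le Q\le v^{1/C}$, and let $b\ge vQ^C$. Then a $\mathcal V$-balanced list of $b$ permutations exists if and only if $b$ is admissible.*

In the applications, $K$ measures the smallest group of symbols, and the hypotheses take the form

$$v\ge v_0,\qquad K\ge v^{1-c},\qquad b\ge v\Bigl(\frac vK\log v\Bigr)^{C}.\tag{3.2}$$

The positive constants $v_0,c,C$ depend only on $r$. We choose them so that the last threshold is at most $v^{3/2}$.

3.1. *Trends of any degree.* Let $k\le v$. Every binary design is generated by the order $(1,2,\dots,k)$. Its scores, indexed here by degree, are

$$f_l(p)=\binom{p-1}{l}\quad(p\le k),\qquad f_l(p)=0\quad(p>k),\qquad 0\le l\le2r.\tag{3.3}$$

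Those with $l\le r$ are primary, and $f_0$ is omitted if $k=v$.

THEOREM 3.3. *Put $K=v$ if $k=v$, and $K=\min(k,v-k)$ otherwise. Under (3.2), there is a binary design with*

$$\sigma^2C_d=\frac{b}{v-1}\Bigl\{k-\operatorname{tr}L-\frac kv(1-L_{00})\Bigr\}P\quad\text{for every }G$$

*if and only if $b$ is admissible for (3.3). For every $G$, this design is universally optimal among binary designs. It is universally optimal among all designs whenever the off-diagonal entries of $\Phi L\Phi'$ are nonnegative.*

COROLLARY 3.4. (i) *For complete blocks, $b_0$ divides an integer depending only on $r$. For large $v$, the least size of a balanced complete block design therefore lies between $v$ and $v(\log v)^{O(1)}$. When $r=1$, admissibility means that $2\mid b$ unless $v\equiv3\pmod4$, and that $3\mid b$ unless $v\equiv2\pmod3$.*

(ii) *For fixed $r$ and some $c^*>0$, all but $O(v^{1-c^*})$ block sizes $k\le v$ have the property that a balanced binary design exists for every admissible $b$.*

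3.2. *Maximin designs for linear trends.* Let $r=1$, with $k$ arbitrary. For an order $\pi$, let $n_i$ be the replication of symbol $i$, and put $h_i=\sum_{p:\pi(p)=i}(p-\frac{k+1}2)$. Lemmas 3.2 and 3.5 of [13] give an order maximizing $t_L$ over all orders, for each $L=\operatorname{diag}(k\lambda_0,\lambda_1)$. These orders are of three kinds.

(a) All $h_i$ vanish and $n_i$ takes at most two values. The only score is the indicator of the larger value. If $n_i$ is constant, no score is needed and every generated design is balanced.

(b) The $n_i$ take at most two consecutive values, with $h_i=0$ for even $n_i$ and $h_i=\pm\frac12$ for odd $n_i$. The scores, both primary, are the indicators of $h_i=\frac12$ and of $h_i=-\frac12$. The second is omitted if all $n_i$ are odd.

(c) There are $\kappa>0$ symbols that occur once, and they fill the middle $\kappa$ positions. Every other symbol has $n_i\in\{0,2\}$ and $h_i=0$. The primary scores are $n_i$, omitted if constant, and $g_i=h_i+n_i(\kappa-1)/2$. The other scores are $\mathbf 1_{\{n_i=1\}}\binom{g_i}2$ and, if all three replications occur, $\binom{n_i}2$.

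THEOREM 3.5. *Let $\pi$ be one of these optimal orders, and suppose that every value of $n_i$ that occurs is shared by at least $K$ symbols. Under (3.2), $\pi$ generates a balanced design with $b$ blocks if and only if $b$ is admissible. This design is maximin universally optimal among all designs.*

In particular, when $v\ge v_0$ and $K\ge v^{1-c}$, the optimality conclusion of [13, Theorem 3.6] can be achieved for every multiple of $v(v-1)$, and of $v(v-1)/2$ for odd $v$. This is so whether or not a semibalanced array of that size exists.

**4. Robustness.** The designs of Theorem 3.3 do not depend on $G$, and they remain balanced for trends of lower degree. For every $L$, the designs of Theorem 3.5 have the same information per block as array-based designs with the same order. The calculations in [13, Section 4] for misspecified $\lambda_0$ and $\lambda_1$ therefore apply unchanged.

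Semibalanced arrays give complete symmetry under every within-block covariance matrix, and we do not claim this. Suppose, however, that the true matrix $\Sigma$ satisfies $\Sigma_0\preceq\Sigma\preceq(1+\eta)\Sigma_0$, where $\Sigma_0=\sigma^2(I+\Phi G\Phi')$. Every information matrix then lies between $(1+\eta)^{-1}$ and 1 times its value at $\Sigma_0$. A design that is optimal at $\Sigma_0$ thus has A-, D- and E-efficiency at least $(1+\eta)^{-1}$ in its class.

For complete blocks, little is lost when $b$ is not admissible. Once $b$ exceeds the threshold by $b_0$, we may add fewer than $b_0$ arbitrary complete blocks to a balanced design. Additional observations cannot reduce information, so these efficiencies are at least $1-b_0/b$ for every $G$.

The results are asymptotic, and we have not optimized the constants. They do not cover small $K$, for example $k=v-1$ or bounded $k$.

**5. Proofs.** Necessity in Theorem 3.2 holds for all $b$. In a balanced list, all treatments have the same total of $f^2$ for each $f\in\mathcal V$. By polarization they have the same total of each score, and this total is $b\mu_l$. The off-diagonal entries of $F_lF_l'$ and $F_lF_{l^*}'+F_{l^*}F_l'$ are $b\mu_{ll}$ and $2b\mu_{ll^*}$. All these numbers must be integers.

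We turn to sufficiency. Write $x\lesssim y$ if $x\le Q^{c_1}y$, with $c_1$ depending only on $D$. Taking $C$ large makes $v$ and $Q$ large. "With high probability" (w.h.p.) means with failure probability $\exp(-\Omega(\log^2v))$. We intersect only polynomially many such events. Matrix norms are spectral unless stated otherwise.

Divide $f_l$ by $M_l$. Then $f$ takes values in $\Gamma\cap[-1,1]^D$, where $\Gamma=\prod_lM_l^{-1}\mathbb Z$. Let $\bar f$ be its mean, and let

$$\mathcal G=\{2^{-s}e_l:1\le l\le D,\ 0\le s\le\log M_l\}.$$

Identify a permutation $\sigma$ with the vector $x=(f(\sigma(i))-\bar f)_{i\le v}\in\mathbb R^{vD}$, which we call a *block*. A list of blocks has *sum* $\sum x$ and *Gram matrix* $\sum xx'$. It is *flat* if its length and the norm of its Gram matrix are both $\lesssim v$.

Matrices such as $xx'$ consist of $D\times D$ *cells*. The operation $\operatorname{off}$ replaces the diagonal cells by zero, and it at most doubles the norm.

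LEMMA 5.1. *Let $(W_j)$ be a finite adapted sequence of nonnegative definite matrices of order at most $v^2$, with $\|W_j\|\le R$ and $\|\sum\mathbb E_{j-1}W_j\|\le\mu$. Then w.h.p.*

$$\Bigl\|\sum(W_j-\mathbb E_{j-1}W_j)\Bigr\|\le(\sqrt{\mu R}+R)\log^2v.$$

PROOF. Consider a self-adjoint martingale of order $N$, with increments of norm at most $R$ and predictable quadratic variation of norm at most $s^2$. By [17, Theorem 1.2], its largest eigenvalue reaches $t$ with probability at most $N\exp\{-t^2/(2s^2+2Rt/3)\}$. Apply this to our martingale and its negative, with $s^2=\mu R$. □

In particular, suppose that $y_j$ are independent vectors with $\|\sum\mathbb Ey_jy_j'\|\le\mu$, and that $\max|y_j|^2\le R$ w.h.p. Replacing the longer vectors by zero shows that w.h.p.

$$\Bigl\|\sum y_jy_j'\Bigr\|\lesssim\mu+R.\tag{5.1}$$

Put $\epsilon=1/(32DQ^2)$. Let $m$ be the least power of two that is at least $2Q/\epsilon$, and let $\nu$ be the largest power of two below $\epsilon v/(2Q+2D+2)$. Thus $m\lesssim1$ and $v\lesssim\nu$.

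A *matching* is a list of $\nu$ disjoint ordered pairs of treatments, called *switches*. We identify it with its $v\times\nu$ signed incidence matrix $B$, and write $\tilde B=B\otimes I_D$.

5.1. *Decomposition of errors.* Let $\mathcal M_N$ be the set of symmetric matrices with $N\times N$ cells in $\Gamma\otimes\Gamma$ and with zero diagonal cells. Let $\mathcal E_1$ consist of the members of $\Gamma^v$ whose $v$ components sum to zero. Let $\mathcal E_2$ consist of the members of $\mathcal M_v$ whose cells sum to zero in each row.

LEMMA 5.2. *There is a family of $\lesssim1$ matchings such that every $z\in\mathcal E_1$ and every $E\in\mathcal E_2$ can be written as*

$$z=\sum_B\tilde By_B,\qquad E=\sum_B\tilde BY_B\tilde B',$$

*where $y_B\in\Gamma^\nu$, $Y_B\in\mathcal M_\nu$, $|y_B|\lesssim|z|+v$ and $\|Y_B\|\lesssim\|E\|+v$.*

PROOF. We first treat scalar matrices, without symmetry. Let $\mathcal Z$ be the space of real $v\times v$ matrices with zero diagonal and zero row and column sums. For matrices $Y_B$ with zero diagonals, put $S(Y)=\sum_BBY_BB'\in\mathcal Z$. We choose the family so that $S$ has two linear right inverses on $\mathcal Z$:

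- $R_1$, of norm $\lesssim1$ for the spectral norm;
- $R_2$, which preserves integrality and has norm $\lesssim1$ for the entrywise $\ell_1$ norm.

Given a set $A$ of at least two treatments, identify it with $\mathbb Z_{|A|}$ and join $x$ to $x+2^s$ whenever $2^s\le|A|/2$. Let $B_A$ be the signed incidence matrix of this graph. The nonzero eigenvalues of $B_AB_A'$ are $\sum_s|1-\zeta^{2^s}|^2\ge2$, where $\zeta^{|A|}=1\ne\zeta$. Hence $B_A$ has a right inverse $T_A$ of norm at most 1 on zero-sum vectors. Routing each vertex to 0 along $O(\log v)$ edges gives a second right inverse, which is integral and has $\ell_1$ norm $O(\log v)$. The edges split into $\lesssim1$ sets of at most $\nu/2$ disjoint edges.

Call $F\in\mathcal Z$ *separated* if it is supported on $A\times A^*$ for disjoint sets $A$ and $A^*$. With either choice of inverses,

$$F=B_A(T_AFT_{A^*}')B_{A^*}'.$$

An edge set in $A$ together with an edge set in $A^*$ extends to a matching. Cutting the middle factor into the corresponding submatrices handles separated matrices. It remains to split $E\in\mathcal Z$ linearly into $\lesssim1$ separated matrices with prescribed supports.

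Partition the treatments into nearly equal parts $V_i$, $i\in\mathbb Z_4$. Let $u_i$ be a probability vector on $V_i$, uniform for $R_1$ and a point mass for $R_2$. For each $(i,j)$, choose distinct $s,t\notin\{i,j\}$. For $x\in V_i$ and $y\in V_j$,

$$\begin{aligned}e_xe_y'={}&(e_x-u_s)(e_y-u_t)'+(e_x-u_i)(u_t-u_{i+1})'+(u_s-u_{j+1})(e_y-u_j)'\\&+(e_x-u_i)u_{i+1}'+u_{j+1}(e_y-u_j)'+(u_iu_t'+u_su_j'-u_su_t').\end{aligned}$$

Multiply by $E_{xy}$ and sum over $x\ne y$. The fourth and fifth terms disappear because the row and column sums vanish. For each $(i,j)$, the second and third terms give separated matrices, as does the first if $i\ne j$.

If $i=j$, group the first terms by the first binary digit at which $x$ and $y$ differ, and by its value in $x$. Each group gives a separated matrix. Its coefficient matrix is a direct sum of submatrices of $E$, so it has norm at most $\|E\|$.

What remains is $\sum_{i\ne j}c_{ij}u_iu_j'$, where $(c_{ij})$ has zero row and column sums. Such an array is a circulation on $K_{4,4}$ minus a perfect matching, which is the graph of the cube. The faces generate its integral circulations. The remainder is therefore a combination of the separated matrices $(u_i-u_j)(u_s-u_t)'$ with four distinct indices, and the coefficients are fixed integer linear forms in the $c_{ij}$.

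For uniform $u_i$, every piece has norm $O(\|E\|)$, because $|u_i|=O(v^{-1/2})$. For point masses, the splitting is integral and bounded in $\ell_1$. This constructs $R_1$ and $R_2$.

Now let $E\in\mathcal Z$ be integral. Round the entries of $R_1E$ to adjacent integers, independently and without bias, obtaining $\hat Y=R_1E-\xi$. Then $S\xi=E-S\hat Y$ is integral. Hence $Y=\hat Y+R_2S\xi$ is integral, and $SY=E$. The $\lesssim v^2$ entries of $\xi$ are independent and centered, and $R_2S$ maps each unit entry to an array of $\ell_1$ norm $\lesssim1$. The expected squared Frobenius norm of $R_2S\xi$ is therefore $\lesssim v^2$. Some outcome thus has $\|Y_B\|\lesssim\|E\|+v$ for all $B$.

For $E\in\mathcal E_2$, the $(l,l^*)$ entries of its cells, multiplied by $M_lM_{l^*}$, form an integral matrix $E^{ll^*}\in\mathcal Z$. For $l<l^*$, decompose it directly. For $l=l^*$, its odd entries form a graph with even degrees. An Eulerian orientation gives a skew-symmetric matrix $O$ such that $F=(E^{ll}+O)/2$ is an integral member of $\mathcal Z$, with $F+F'=E^{ll}$ and $\|F\|\le\|E^{ll}\|+v$. Decompose $F$. Adding transposes and undoing the scaling proves the assertion for $E$.

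For $z$, use the same rounding argument with the graph on the set of all treatments. □

We will also use the fact that a member $y$ of $\Gamma^\nu$, $\mathbb Z^\nu$ or $\mathcal M_\nu$ is a sum of $N$ members of the same set, each within 1 of $y/N$ in every entry. We call this *even splitting*.

5.2. *Adjustable blocks.* A *device* has $m$ slots, indexed by $\mathbb Z_m$. A *working* slot $s$ holds two distinct symbols $p_s,p_s^*$, and we put

$$\delta(s)=f(p_s)-f(p_s^*),\qquad c(s)=\tfrac12\{f(p_s)+f(p_s^*)\}-\bar f.$$

An *idle* slot holds two distributions on symbols, with disjoint supports, under which $f-\bar f$ has the same mean $c(s)$. For it we put $\delta(s)=0$. A *$\gamma$-device* is one with

$$\sum_s\delta(s)=\gamma,\qquad\sum_sc(s)=0.\tag{5.2}$$

LEMMA 5.3. *For any $\gamma_1,\dots,\gamma_\nu\in\mathcal G$, there are $\gamma_i$-devices that use pairwise disjoint sets of symbols.*

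PROOF. Let $\theta$ be a linear functional, and let $\rho$ be the range of $\theta(f)$ over the symbols. Delete the $\lfloor v/(2Q)\rfloor$ largest and the $\lfloor v/(2Q)\rfloor$ smallest values, and let $\rho^*$ be the remaining range. Spread gives $|\theta(e_l)|\le Q\rho^*$, so $\rho\le2DQ\rho^*$.

At least $v/(2Q)$ values lie at distance at least $\rho^*/2$ from the mean. The positive part of $\theta(f-\bar f)$ therefore has mean at least $2\epsilon\rho$, and at least $\epsilon v$ symbols satisfy $\theta(f-\bar f)\ge\epsilon\rho$. By separation, after fewer than $\epsilon v$ symbols are deleted, the convex hull of the remaining values of $f-\bar f$ contains $\eta(\bar f-w)$, whenever $0\le\eta\le\epsilon$ and $w$ is a convex combination of values of $f$.

Build the devices in turn, avoiding the symbols already used. Spread provides $t\le Q$ working slots whose differences sum to $\gamma_i$. Let $w$ be the average of their midpoints. Since $t/(m-t)\le\epsilon$, Carathéodory's theorem provides two disjointly supported distributions, on at most $D+1$ symbols each, under which $f-\bar f$ has mean $\frac t{m-t}(\bar f-w)$. Use them in all other slots. Then (5.2) holds, and fewer than $\epsilon v$ symbols are used altogether. □

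Fix a matching and give its switches disjoint devices. Specify a slot $s_i$ and a sign $z_i\in\{0,\pm1\}$ for each switch $i$, and form a block as follows.

- In a working slot, the two treatments receive $(p_{s_i},p^*_{s_i})$ if $z_i=1$, the reverse if $z_i=-1$, and a random arrangement of the two if $z_i=0$.
- In an idle slot, they draw symbols independently from the two distributions.
- The unmatched treatments receive the unused symbols in uniformly random order.

The resulting block is

$$x=x^\circ+\tfrac12\tilde B\xi,\qquad\xi=(z_i\delta_i(s_i))_{i\le\nu},\tag{5.3}$$

where $x^\circ$ depends on $z$ only through the positions of its zeros. The *center* of the specification is $c=(c_i(s_i))_{i\le\nu}$.

LEMMA 5.4. *Suppose that $\lesssim v$ specifications on one matching, possibly with different devices, have $\|\sum cc'\|\lesssim v$. Then the random choices can be fixed so that $\|\sum x^\circ x^{\circ\prime}\|\lesssim v$.*

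PROOF. On the matched treatments, $x^\circ$ equals $c_i(s_i)$ plus bounded centered terms that are independent between switches. Given these, its remaining part is a uniformly permuted bounded vector, whose mean is determined by $\sum_ix^\circ(i)=0$. Since $2\nu\le v/2$, the mean of $x^\circ$ is the image of $c$ under a fixed linear map of bounded norm, and its covariance matrix has bounded norm. Make the choices independently for different specifications and apply (5.1). □

5.3. *Prescribing products between two sets of switches.* Let $I$ and $J$ be disjoint sets of $a$ switches, where $a$ is a power of two. Suppose that all devices in $I$ are $\gamma$-devices for one $\gamma$. A *base array* has rows $I\cup J$, and its entry $(i,j)$ consists of a phase $\psi_{ij}\in\mathbb Z_m$ and a sign $z_{ij}\in\{0,\pm1\}$. For $H\in\{I,J\}$ and $\alpha\in\mathbb Z_m$, write

$$Z_H=(z_{ij})_{i\in H,\,j},\qquad\xi_j^H(\alpha)=(z_{ij}\delta_i(\psi_{ij}+\alpha))_{i\in H},\qquad c_j^H(\alpha)=(c_i(\psi_{ij}+\alpha))_{i\in H}.$$

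Let $\omega$ be an even integer with $\log^8v\le\omega\le v$. Until $\omega$ is fixed in Section 5.4, the exponents hidden in $\lesssim$ do not depend on it.

LEMMA 5.5. *There are phases and zero positions for a base array with $w\lesssim\omega a$ columns, where $w$ depends only on $a,\omega,v$, such that the following hold.*

(i) *For all $H$ and $\alpha$, $\|\sum_jc_j^H(\alpha)c_j^H(\alpha)'\|\lesssim\omega a$.*

(ii) *For every $a\times a$ matrix $E$ of even integers with $\|E\|\le\omega^{3/4}a$, the nonzero signs can be chosen so that $Z_IZ_J'=E$ and*

$$\Bigl\|\operatorname{off}\sum_j\xi_j^H(\alpha)\xi_j^H(\alpha)'\Bigr\|\lesssim\omega^{1/2}a\quad\text{for all }H\text{ and }\alpha.\tag{5.4}$$

The gap between the exponents $3/4$ and $1/2$ will make the recursion possible.

PROOF. For $s=a,a/2,\dots,1$, let $H_s$ be the direct sum of $a/s$ Hadamard matrices of order $s$. Put $F_s=H_s$ for $s<a$. Put $F_a=\Delta H_a\Pi$, where the diagonal sign matrix $\Delta$ and the permutation matrix $\Pi$ will be chosen later. Thus $F_sF_s'$ is $s$ times the identity.

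Step $s$ consists of $\omega$ repetitions of $a$ columns, each repetition having sign matrix $F_s$ on $I$. A final step consists of $\omega^*=2\lceil\omega^{1/2}\log^2v\rceil$ repetitions with the identity matrix on $I$. There are no zeros on $J$.

Choose the phases independently and uniformly. By (5.2), the components of $c_j^H(\alpha)$ are independent and centered, so (i) holds w.h.p. by (5.1).

For fixed $\Pi$ and $\alpha$, the vectors $\xi_j^I(\alpha)$ are independent and have squared length $O(a)$. Within one repetition, the off-diagonal cells of $\sum_j\mathbb E\xi_j^I\xi_j^{I\prime}$ are $(F_sF_s')_{ii^*}\gamma\gamma'/m^2=0$. Lemma 5.1 shows that, w.h.p., each step contributes $\lesssim\omega^{1/2}a$ to (5.4) for $H=I$. The matrix $\Delta$ only conjugates the contribution of the first step. We can therefore fix the phases so that (i) holds, and so that (5.4) for $H=I$ holds for all $\Delta$ and at least half of all $\Pi$.

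Now let $E_a=E$ be given. At step $s$, put $G_s=E_s'F_s/(\omega s)$. In each repetition, draw the signs on $J$ independently with mean matrix $G_s$. Let $N_s$ be the sum, over the repetitions, of the deviations from this mean. The step contributes $E_s+F_sN_s'$ to $Z_IZ_J'$, so the remaining target is

$$E_{s/2}=-F_sN_s'.$$

For a given repetition and a given $\alpha$, the *weighted version* of an $a\times a$ matrix with rows in $J$ is obtained by multiplying entry $(i,j)$ by the vector $\delta_i(\psi_{ij}+\alpha)$. We maintain the following property:

$$\text{the entries of }G_s\text{ lie in }[-1,1],\text{ and its weighted versions in step }s\text{ have squared norm}\lesssim a\omega^{-1/2}.\tag{5.5}$$

For $s=a$, choose $\Delta$ and $\Pi$ at random. Each entry of $G_a$ is a sum of independent signs whose coefficient vector has length at most $\omega^{-1/4}$. Hoeffding's inequality gives the bound on the entries. Also $\|G_a\|^2\le a\omega^{-1/2}$. Given $\Delta$, reveal the randomly permuted columns one at a time. Each has squared length at most $a\omega^{-1/2}$, and the conditional second moment matrix of the $j$th has norm at most $a\omega^{-1/2}/(a-j+1)$. Weighting applies a fixed bounded linear map at each position. Lemma 5.1 now gives (5.5) w.h.p. Fix an outcome for which (5.4) also holds on $I$.

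For the later steps, $G_{s/2}$ equals $\sqrt2N_s/\omega$ times an orthogonal matrix. Its rows are independent and centered, with covariance matrices of norm $O(1/\omega)$. By Hoeffding's inequality, its entries are w.h.p. at most $\omega^{-1/2}\log^2v$ in absolute value. Apply (5.1) to its weighted rows, one of the $D$ coordinates at a time. The squared norm is $\lesssim a/\omega$, which gives (5.5).

Within step $s$, the $\omega a$ vectors $\xi_j^J(\alpha)$ are independent, and their covariance matrices have zero off-diagonal cells. Hence (5.5) gives

$$\Bigl\|\operatorname{off}\sum_j\mathbb E\xi_j^J\xi_j^{J\prime}\Bigr\|\lesssim\omega^{1/2}a,\qquad\Bigl\|\sum_j\mathbb E\xi_j^J\xi_j^{J\prime}\Bigr\|\lesssim\omega a.$$

By Lemma 5.1, the step contributes $\lesssim\omega^{1/2}a$ to (5.4) w.h.p. We fix a good outcome before starting the next step.

After step 1, the remaining target is $-N_1'$. Its entries are even because $\omega$ and the entries of $E$ are even. As above, we may assume that they are at most $\omega^*$ in absolute value, and that the weighted versions of $N_1/\omega^*$ in the final step have squared norm $\lesssim a$.

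For each entry independently, choose its $\omega^*$ final signs uniformly subject to the required sum. This makes $Z_IZ_J'=E$. Each single repetition has independent entries with mean $-N_1/\omega^*$, so by (5.1) its weighted versions have squared norm $\lesssim a$ w.h.p. The final step thus contributes $\lesssim\omega^*a\lesssim\omega^{1/2}a$ to (5.4). □

5.4. *Exact corrections.*

LEMMA 5.6. *For every matching $B$ there are flat lists $\mathcal L(Y)$, indexed by the $Y\in\mathcal M_\nu$ with $\|Y\|\le2D\nu$, all of the same length and with the same sum, such that*

$$\operatorname{Gram}\mathcal L(Y)=\operatorname{Gram}\mathcal L(0)+\tilde BY\tilde B'.$$

PROOF. Use each specification twice, with signs $z$ and $-z$ and with the same random choices. By (5.3), the two blocks have sum $2x^\circ$ and Gram matrix $2x^\circ x^{\circ\prime}+\frac12\tilde B\xi\xi'\tilde B'$. The diagonal cells of $\Xi=\sum\xi\xi'$ do not depend on the nonzero signs. It therefore suffices to fix the slots and zeros of $\lesssim v$ specifications so that Lemma 5.4 applies and so that, for each $Y$, some choice of signs gives

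$$\operatorname{off}\Xi=2Y.\tag{5.6}$$

Flatness then follows, since (5.6) implies $\|\Xi\|\lesssim v$.

Bisect the switches repeatedly. At level $a=\nu/2,\nu/4,\dots,1$ there are $\nu/(2a)$ *nodes*, each with two halves $I$ and $J$ of size $a$. Put $q=2m^2$, and let $e^*$ be the least positive integer with $q^{e^*-1}\ge\nu/(2a)$. Set $A_1=1$ and $A_e=2q^{e-1}$ for $e\ge2$. Then $\nu/(2a)\le A_{e^*}\lesssim\nu/a$.

For each level, each $e\le e^*$ and each pair $\gamma,\gamma^*\in\mathcal G$, we make the following specifications. Give the first halves $\gamma$-devices and the second halves $\gamma^*$-devices. Give every node a base array from Lemma 5.5. Divide the nodes into batches of size $\min(q^{e-1},\nu/(2a))$.

For $e\ge2$, take an orthogonal array of strength two with $q^e$ rows and one column for each node of a batch. The linear forms on $\mathbb F_q^e$ with first coefficient 1 provide one. Regard its $q$ symbols as triples $(\eta,\alpha,\beta)\in\{\pm1\}\times\mathbb Z_m^2$. For $e=1$, a batch is a single node, and we use the $m^2$ triples with $\eta=1$.

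Each batch, row of this array and base column $j$ gives one specification. In a node with symbol $(\eta,\alpha,\beta)$, switch $i$ has sign $\eta z_{ij}$. Its slot is $\psi_{ij}+\alpha$ in the first half and $\psi_{ij}+\beta$ in the second. Switches outside the batch have sign 0 and independent uniform slots.

These specifications contribute to $\Xi$ as follows.

- Between different nodes the contribution is exactly zero, because of the signs $\eta$.
- Each $(\alpha,\beta)$ occurs $A_e$ times for a node. By (5.2), the contribution between its halves is $A_e(Z_IZ_J')\otimes\gamma\gamma^{*\prime}$.
- Within a half $H$, the off-diagonal contribution is $A_em\sum_\alpha\operatorname{off}\sum_j\xi_j^H(\alpha)\xi_j^H(\alpha)'$. We call this a *side term*. Its cells lie in $2(\Gamma\otimes\Gamma)$, and under (5.4) its norm is $\lesssim\omega^{1/2}\nu$.

At one level, side terms in different halves have disjoint rows and columns. There are $\lesssim1$ choices of $(a,e,\gamma,\gamma^*)$. Hence the accumulated side terms always have norm at most $Q^{c_2}\omega^{1/2}\nu$, with $c_2$ independent of $\omega$. Now fix $\omega$, of the order of a large constant power of $Q$, so that

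$$4D+Q^{c_2}\omega^{1/2}\le\tfrac14\omega^{3/4},\qquad4q\le\omega^{3/4}.$$

We choose the signs level by level, starting with $a=\nu/2$. When a node is reached, the required contribution $W$ between its halves is a submatrix of $2Y$ minus the earlier side terms. Its cells lie in $2(\Gamma\otimes\Gamma)$, and $\|W\|\le\frac14\omega^{3/4}\nu$. Expand the $(l,l^*)$ entries of the cells of $W/2$ in the mixed radix system with units

$$(M_lM_{l^*})^{-1},\ \dots,\ \tfrac12,\ A_1,\ A_2,\ \dots,\ A_{e^*},$$

allowing any integer as the leading digit. Consecutive units have integer ratio at most $2q$. This gives

$$W=\sum_{e,\gamma,\gamma^*}A_eE_{e,\gamma,\gamma^*}\otimes\gamma\gamma^{*\prime},$$

where the matrices $E_{e,\gamma,\gamma^*}$ have even entries. Those formed from leading digits have norm at most $\|W\|/A_{e^*}+2a$, and the others have norm at most $4qa$. Both bounds are at most $\omega^{3/4}a$, so Lemma 5.5 realizes all these matrices. Later levels do not alter the cells between these halves. Every pair of switches is separated at exactly one node, which proves (5.6).

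There are $\lesssim\omega\nu\lesssim v$ specifications. To verify the hypothesis of Lemma 5.4, split each center into its parts inside and outside the batch. The outside parts have independent centered components, so by (5.1) their slots can be fixed with Gram norm $\lesssim v$. For the inside parts, (5.2) and strength two make the Gram matrix vanish between different halves. Within a half, its norm is $\lesssim A_e\omega a\lesssim v$ by Lemma 5.5(i). □

LEMMA 5.7. *For every matching $B$ and every $\gamma\in\mathcal G$, there are flat lists $\mathcal L(y)$ of a common length, indexed by the $y\in\mathbb Z^\nu$ with $|y|\le v$, such that the sum of $\mathcal L(y)$ exceeds that of $\mathcal L(0)$ by $By\otimes\gamma$.*

PROOF. Give all switches $\gamma$-devices, and take independent uniform phases $\psi_{ij}$ for $j\le2v$. For each $j$ and $\alpha$, form one block with slots $\psi_{ij}+\alpha$ and signs $z_{ij}=\pm1$. By (5.1) and Lemma 5.4, the phases and random choices can be fixed so that $\|\sum x^\circ x^{\circ\prime}\|\lesssim v$.

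Choose the rows of $(z_{ij})$ independently and uniformly, subject to $\sum_jz_{ij}=2y_i$. By (5.2) and (5.3), the list has the required sum. Each row has covariance matrix of norm at most 2, and the squared lengths of the row means add up to $2|y|^2/v\le2v$. Applying (5.1) to the weighted rows gives an outcome with $\|\sum\xi\xi'\|\lesssim v$. □

5.5. *Proof of Theorem 3.2.* By Lemma 5.2 and even splitting, there is a number $\rho\lesssim v$ with the following property. For every positive integer $N$, a member of $\mathcal E_1$ or $\mathcal E_2$ of norm at most $Nv$ is a sum of $N$ members of norm at most $\rho$.

Form a *kit* from $\lesssim1$ copies of each list $\mathcal L(0)$ of Lemmas 5.6 and 5.7, for all matchings of Lemma 5.2 and all $\gamma\in\mathcal G$. With enough copies, the kit has two properties.

1. For any $z\in\mathcal E_1$ with $|z|\le\rho$, its lists from Lemma 5.7 can be replaced so that its sum changes by $z$ and it remains flat.
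2. For any $E\in\mathcal E_2$ with $\|E\|\le\rho$, its lists from Lemma 5.6 can be replaced so that its Gram matrix changes by $E$ and its sum is unchanged.

Both follow from Lemma 5.2 and even splitting. For the first, we also expand the fractional parts of the entries of $y_B$ in binary. The two properties survive any relabeling of the treatments.

Let $b_1\lesssim v$ be the length of a kit, and put $T=\lfloor b/b_1\rfloor$. Take $T$ kits, together with $b-Tb_1$ blocks from one further kit. Relabel the treatments independently and uniformly in these $T+1$ lists.

The total sum has mean zero and expected squared length $\lesssim Tv^2$. The total Gram matrix has mean $b\Omega$, where $\Omega=\mathbb Exx'$ for a uniformly random block. By Markov's inequality and Lemma 5.1, some outcome satisfies

$$\Bigl|\sum x\Bigr|\lesssim\sqrt T\,v,\qquad\Bigl\|\sum xx'-b\Omega\Bigr\|\lesssim\sqrt T\,v.\tag{5.7}$$

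Each of the next two corrections uses $\lesssim\sqrt T$ kits. These are available because $b\ge vQ^C$ with $C$ large.

The first condition in (3.1) gives $\sum x\in\mathcal E_1$. Use property 1 to make $\sum x=0$. The altered kits remain flat, so the second bound in (5.7) persists. Every treatment now has the average total of every score, and hence of every product of two primary scores.

Let $E$ agree with $b\Omega-\sum xx'$ in the entries belonging to pairs of primary scores, and let it be zero elsewhere. Its diagonal cells vanish by the preceding paragraph. Its cells sum to zero in each row because $\sum_ix(i)=0$ for every block. In the original integer units, its entry for treatments $i\ne i^*$ and primary scores $l,l^*$ is

$$b\mu_{ll^*}-\sum_jf_l(\sigma_j(i))f_{l^*}(\sigma_j(i^*)).$$

By (3.1), this is an integer unless $l\ne l^*$ and $b\mu_{ll^*}$ is half an odd integer. In that case, the zero row sums force $v$ to be odd. Take a skew-symmetric circulant $O$ with off-diagonal entries $\pm1$, and add $O/2$ to component $(l,l^*)$ and $O'/2$ to component $(l^*,l)$, in those units.

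We now have $E\in\mathcal E_2$ and $\|E\|\lesssim\sqrt T\,v$. Use property 2 to add $E$ to the Gram matrix. The sum is still zero, and each primary component of the Gram matrix differs from the c.s. component of $b\Omega$ by a skew-symmetric matrix. The skew-symmetric parts cancel in $FF'$ for every $f\in\mathcal V$. The list is therefore $\mathcal V$-balanced. □

5.6. *Proofs of the remaining results.* The functions listed in Section 3 have the spans required in Definition 3.1. We show that they are $Q$-spread with $Q=O((v/K)\log^Dv)$, taking each $M_l$ as small as possible.

It suffices to order the scores so that a triangular version of the condition holds. After any deletion of at most $c_3K$ symbols, where $c_3>0$ depends only on $r$, there should be, for each $l$ and each power of two $t\le M_l$, a sum of $O(1)$ differences whose coordinates before $l$ vanish and whose $l$th coordinate is $t$. Any later coordinate $l^*$ of this sum is $O(M_{l^*})$. It can be cancelled by $O(\log v)$ vectors $\pm2^se_{l^*}$, and backward induction then represents $te_l$ by $O(\log^Dv)$ differences.

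Order the scores (3.3) by degree. For $l=0$, subtract an absent symbol from a present one. For $l\ge1$, take an $l$-fold difference with positive steps $s_1,\dots,s_l\le k/(2l)$. It is a sum of $2^{l-1}$ differences, it annihilates the scores of lower degree, and its $l$th coordinate is $s_1\cdots s_l$. There are at least $k/2$ possible base points, and a deleted symbol excludes at most $2^l$ of them. Every power of two up to $M_l\le2k^l$ is a sum of $O(1)$ such products. This proves the triangular condition.

In cases (a) and (b) of Section 3.2, the scores are indicators of all but one class of a partition, and each class has at least $K/2$ symbols. In (b) this uses $\sum h_i=0$. Single differences then suffice.

In case (c), begin with $n_i$ and $\binom{n_i}2$, when present, using first and second differences across the replication classes. On the symbols that occur once, $g_i$ runs through $0,\dots,\kappa-1$. The last two scores are therefore handled by the polynomial argument above.

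Theorem 3.2 and Lemma 2.2 now give the existence assertions of Theorems 3.3 and 3.5. Optimality follows from (2.2) and (2.3). For the last sentence of Theorem 3.3, note that

$$\operatorname{tr}(U_\pi LU_\pi')=\operatorname{tr}L+\sum_{p\ne p^*:\ \pi(p)=\pi(p^*)}(\Phi L\Phi')_{pp^*}.\qquad\square$$

PROOF OF COROLLARY 3.4. For $k=v$, the sums defining $\mu_l$ and $\mu_{ll^*}$ are polynomials in $v$ with rational coefficients. The former vanish at $v=0$, and the latter at $v=0$ and $v=1$. Hence $\mu_l$ and $\mu_{ll^*}$ are themselves such polynomials, with a common denominator depending only on $r$. For $r=1$ they are

$$\mu_1=\frac{v-1}2,\qquad\mu_2=\frac{(v-1)(v-2)}6,\qquad\mu_{11}=\frac{(3v-1)(v-2)}{12},$$

which gives the stated congruences. The lower bound in (i) is Lemma 2.2(ii).

For (ii), admissibility implies $v(v-1)\mid bk(k-1)$. If $\gcd(v(v-1),k(k-1))\le v^{1/3}$, every admissible $b$ exceeds $v^{3/2}$ for large $v$. Otherwise $k$ or $k-1$ is a multiple of a divisor of $v(v-1)$ that exceeds $v^{1/6}$. By the divisor bound, this happens for at most $v^{5/6+o(1)}$ values of $k$. Only $O(v^{1-c})$ further values have $K<v^{1-c}$, and Theorem 3.3 applies to all the rest. □

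## REFERENCES

[1] Bradley, R. A. and Yeh, C.-M. (1980). Trend-free block designs: Theory. *Ann. Statist.* **8** 883–893.

[2] Chai, F.-S. and Majumdar, D. (1993). On the Yeh–Bradley conjecture on linear trend-free block designs. *Ann. Statist.* **21** 2087–2097.

[3] Cheng, C.-S. (1988). A note on the optimality of semibalanced arrays. In *Optimal Design and Analysis of Experiments* 115–122. North-Holland, Amsterdam.

[4] Cox, D. R. (1951). Some systematic experimental designs. *Biometrika* **38** 312–323.

[5] Graver, J. E. and Jurkat, W. B. (1973). The module structure of integral designs. *J. Combin. Theory Ser. A* **15** 75–90.

[6] Hedayat, A. S., Sloane, N. J. A. and Stufken, J. (1999). *Orthogonal Arrays: Theory and Applications.* Springer, New York.

[7] Jacroux, M., Majumdar, D. and Shah, K. R. (1995). Efficient block designs in the presence of trends. *Statist. Sinica* **5** 605–615.

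[8] Jacroux, M., Majumdar, D. and Shah, K. R. (1997). On the determination and construction of optimal block designs in the presence of linear trends. *J. Amer. Statist. Assoc.* **92** 375–382.

[9] Keevash, P. (2014). The existence of designs. arXiv:1401.3665.

[10] Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models* 333–353. North-Holland, Amsterdam.

[11] Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. *Geom. Funct. Anal.* **27** 919–972.

[12] Majumdar, D. and Martin, R. J. (2002). Finding optimal designs in the presence of trends. *J. Statist. Plann. Inference* **106** 177–190.

[13] Majumdar, D. and Stufken, J. (2008). Optimal designs for mixed models in experiments based on ordered units. *Ann. Statist.* **36** 1090–1107.

[14] Prouhet, E. (1851). Mémoire sur quelques relations entre les puissances des nombres. *C. R. Acad. Sci. Paris* **33** 225.

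[15] Rao, C. R. (1961). Combinatorial arrangements analogous to orthogonal arrays. *Sankhyā Ser. A* **23** 283–286.

[16] Rödl, V., Ruciński, A. and Szemerédi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* **15** 229–251.

[17] Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* **16** 262–270.
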